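\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Assum}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\lt}{\tilde{\lambda}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1 -}}
\begin{document}
\title{Sharp assignment bounds for unbalanced finite population sampling in co-exchangeable structures with given balanced canonical resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}\large\textbf{ABSTRACT}\end{center}
We study the Bayes linear adjustment of the means of co-exchangeable groups when both sample sizes and population sizes vary between groups. The underlying mean and residual variance matrices are positive definite but need not be separable. We fix the residual variances and the canonical resolutions of a balanced sample from infinite populations, and ask what these determine about any other design. For each canonical resolution, for the resolved uncertainty, and for any weighted sum of the adjusted variances of the group means, both extremes occur when the groups are uncorrelated. Exact ranges therefore follow from a univariate formula and an assignment problem. For smooth $h$ with $h'>0$, the sum of $h$ over the canonical resolutions has this property in every problem if and only if $1/h'$ is a polynomial of degree at most two. Uncorrelated groups are also least favourable for Kiefer's criteria of order at least one, so that guaranteeing a given precision is a convex constraint on the sample sizes. We also describe exactly the possible positions of a single canonical direction.
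\end{quote}
\textit{Some key words}: assignment problem; Bayes linear methods; canonical resolutions; co-exchangeability; determinantal inequality; finite population sampling; unbalanced design.

\section{Introduction}

A useful feature of exchangeable beliefs is that one calculation serves for many designs. Goldstein and Wooff (1997, 1998) show that the canonical resolutions for a single observation determine those for a balanced sample of any size, and Shaw and Goldstein (2012) supply the corresponding finite population correction. Most stratified samples, however, are unbalanced and are drawn from populations of unequal size. If the groups are correlated, each such design poses a new eigenvalue problem. In this paper we find out how much the single balanced calculation still tells us.

Shaw and Goldstein (2017) consider co-exchangeable groups whose covariance matrices are separable between groups and variables. They reduce the adjustment to one variable problem and a series of group problems, and relate the finite and infinite group problems when all sampling fractions agree. They close by proposing two perturbation analyses: of finite against infinite populations when the fractions differ, and of an unbalanced against a balanced design. We treat both departures together, without requiring separability or that either departure be small. The question differs from that of optimising a design for one fully specified prior (Ericson, 1965; Derezi\'nski et al, 2019), since we want statements which hold for all priors sharing the same balanced analysis.

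After standardisation, the canonical resolutions are the eigenvalues of
\[
(K+N^{-1})^{-1}(K+M^{-1}),
\]
where $N$ and $M$ are diagonal matrices of sample and population sizes and the balanced analysis supplies the eigenvalues of $K$. General perturbation bounds for such problems are available (Stewart, 1979; Li and Mathias, 1999). Exact results are known when only two matrices are involved. Fiedler (1971) shows that the determinant of a sum of two Hermitian matrices with given eigenvalues is extreme when they commute, and Drury (1992) extends this to linear functions of the characteristic polynomial. The possible eigenvalues of a sum, or of a product of positive definite matrices, are described by Horn's inequalities; see Fulton (2000). Our problem involves three matrices, with $K$ undergoing both an additive and a multiplicative change. The results below resemble in form the determinantal conjecture of Marcus (1973) and de Oliveira (1982), which we neither use nor settle.

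Our main conclusion is that, for the standard summaries of an adjustment, the extreme priors are those in which the groups are uncorrelated. The eigenvalues of $K$ are then simply shared out among the groups, although the extreme allocation need not be monotone and has to be found by solving an assignment problem. We identify all the smooth additive criteria, with positive derivative, for which both extremes are always of this kind. The method is to subtract the dual variables of the assignment problem from a suitable matrix and then bound its eigenvalues one at a time.

The paper is arranged as follows. Section \ref{sec:bl} recalls the canonical analysis and Section \ref{sec:model} sets out the model. Section \ref{sec:main} contains the main results, on resolutions, adjusted variances, sample sizes and directions. In Section \ref{sec:fin} we compare finite and infinite populations under a fixed design, a case which reduces to the classical two matrix theory. The examination example of Shaw and Goldstein (2017) is used for illustration. All proofs are in the appendix.

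\section{Bayes linear adjustment and canonical resolutions}\label{sec:bl}

For random vectors $\mathcal{B}$ and $\mathcal{D}$ with non-singular variance matrices, the resolution transform and the adjusted variance of $\mathcal{B}$ given $\mathcal{D}$ are
\begin{align*}
T&=Var^{-1}(\mathcal{B})Cov(\mathcal{B},\mathcal{D})Var^{-1}(\mathcal{D})Cov(\mathcal{D},\mathcal{B}),\\
Var_{\mathcal{D}}(\mathcal{B})&=Var(\mathcal{B})(I-T).
\end{align*}
If $Tx=\lambda x$ with $x\neq0$ then $x^{T}\mathcal{B}$ is a canonical direction. Its canonical resolution $\lambda$ is the proportion of its variance removed by the adjustment. The sum of the canonical resolutions is the resolved uncertainty. Goldstein and Wooff (2007, Chapter 3) give a full account. For jointly normal vectors, the adjusted variance is the posterior variance.

\section{Multivariate co-exchangeable structures with given baseline resolutions}\label{sec:model}
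\subsection{The model}

There are $g_0$ groups, the $g$th having $m_g\leq\infty$ members. Let $\mathcal{C}_{gk}$ be the vector of $v_0$ measurements on member $k$ of group $g$.

\begin{Assum}\label{as}
The groups are second-order exchangeable and co-exchangeable (Goldstein, 1986). Thus, a member of group $g$ has expectation $\mu_g$ and variance $D_g$, and distinct members of groups $g$ and $g'$, possibly with $g=g'$, have covariance $C_{gg'}$. The block matrix $\Gamma=(C_{gg'})$ and the residual variances $E_g=D_g-C_{gg}$ are positive definite.
\end{Assum}

A design takes $n_g$ members from group $g$, where $0<n_g<m_g$. Choose square matrices $L_g$ with $L_g^{T}E_gL_g=I$ and work with the standardised measurements $L_g^{T}\mathcal{C}_{gk}$. We call a group together with one of its standardised variables a \emph{cell}. The cells are numbered $j=1,\ldots,p$, where $p=g_0v_0$, and $n_j$, $m_j$ denote the sizes for the group containing cell $j$. With $1/\infty=0$ and $L=\oplus_gL_g$, put
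\[
K=L^{T}\Gamma L,\quad N=\diag(n_j),\quad M^{-1}=\diag(1/m_j),\quad W=\diag(w_j)=N^{-1}-M^{-1}.
\]
Let $\Mt$ and $\overline{\mathcal{C}}$ be the vectors of population and sample means of the cells, the former being mean square limits for infinite groups. Then
\[
Var(\Mt)=Cov(\Mt,\overline{\mathcal{C}})=K+M^{-1},\qquad Var(\overline{\mathcal{C}})=K+N^{-1}.
\]
Deviations of sampled individuals from their sample means are uncorrelated with both vectors. Adjusting by the whole sample $\mathcal{C}(N)$ is therefore the same as adjusting by $\overline{\mathcal{C}}$, and the resolution transform and adjusted variance of $\Mt$ are
\begin{equation}\label{eq:TV}
\tilde{T}=(K+N^{-1})^{-1}(K+M^{-1}),\qquad \tilde{V}_N=W-W(K+N^{-1})^{-1}W.
\end{equation}
We write $1>\lt_1\geq\cdots\geq\lt_p>0$ for the canonical resolutions.

\begin{Def}
Let $\kappa_1\geq\cdots\geq\kappa_p>0$ be the eigenvalues of $K$. The \emph{baseline resolutions} $\kappa_i/(1+\kappa_i)$ are the canonical resolutions for one observation per group from infinite populations. The specifications with the given $E_g$ and baseline resolutions form the class
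\[
\mathcal{K}=\{O\diag(\kappa_i)O^{T}:O\text{ orthogonal}\}.
\]
For each permutation $\sigma$ of $1,\ldots,p$, the member $\diag(\kappa_{\sigma(1)},\ldots,\kappa_{\sigma(p)})$ of $\mathcal{K}$ is termed an \emph{uncorrelated specification}.
\end{Def}

All members of $\mathcal{K}$ have the same canonical resolutions whenever the $n_g$ are equal and the $m_g$ are equal. As $\mathcal{K}$ is compact and connected, any continuous summary of an adjustment ranges over a closed interval. Under an uncorrelated specification no information passes between cells. If cell $j$ receives the eigenvalue $\kappa$, its resolution and adjusted variance are
\begin{equation}\label{eq:cell}
\ell_j(\kappa)=\frac{\kappa+1/m_j}{\kappa+1/n_j},\qquad
v_j(\kappa)=\left(\kappa+\frac{1}{m_j}\right)\frac{1-n_j/m_j}{1+n_j\kappa}.
\end{equation}
Both are increasing in $\kappa$. The inverse of $\ell_j$ is
\[
d_j(\lambda)=\frac{\lambda/n_j-1/m_j}{1-\lambda},
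\]
which we use for all $0<\lambda<1$.

\subsubsection{Relationship with the separable model}

Shaw and Goldstein (2017) take $D_g=\gamma_gD$ and $C_{gg'}=\alpha_{gg'}C$, and find $U$ with $U^{T}CU=I$ and $U^{T}DU=\diag(\phi_t^{-1})$. Put $e_{gt}=\gamma_g/\phi_t-\alpha_{gg}$ and $L_g=U\diag(e_{g1}^{-1/2},\ldots,e_{gv_0}^{-1/2})$. Then $K$ is the direct sum over $t$ of the $g_0\times g_0$ matrices
\[
K_t=\left(\alpha_{gg'}(e_{gt}e_{g't})^{-1/2}\right),
\]
and $K_t$ gives their $t$th group problem. Our results apply to each block separately, with $p=g_0$. They are sharp within the separable model, because every univariate specification is separable. When $v_0>1$ the blocks are linked, so the sum over $t$ of the bounds is valid but need not be attained.

\subsection{Examination data example}\label{sec:ex}

In the example of Shaw and Goldstein (2017), three markers are allocated 51, 101 and 203 scripts, with $\gamma_g=\alpha_{gg}=1$ and $\alpha_{gg'}=0.85$ for $g\neq g'$. We follow the seventh canonical variable, which is closely related to the total mark and has $\phi_7=0.1666$. For this group problem, $\kappa_1=0.5397$ and $\kappa_2=\kappa_3=0.0300$.

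\section{Unbalanced sampling: adjustment of $\Mt$ given $\mathcal{C}(N)$}\label{sec:main}
\subsection{Resolution analysis: additive criteria}

We begin with criteria of the form $\sum_sh(\lt_s)$. Throughout, $h$ is twice continuously differentiable on $(0,1)$ with $h'>0$, and $h_{ji}=h\{\ell_j(\kappa_i)\}$.

\begin{Def}
The function $h$ is of \emph{quadratic type} if $1/h'$ is a polynomial of degree at most two. It is of \emph{real quadratic type} if, in addition, this polynomial has no non-real zero.
\end{Def}

The functions $\lambda$, $-\log(1-\lambda)$ and $\lambda/(1-\lambda)$ are of real quadratic type. They give the resolved uncertainty, the logarithmic reduction in generalised variance and the Hotelling--Lawley trace. Other examples are $\log\lambda$, $-1/\lambda$ and the logit.

Call three vectors in $\mathbb{R}^p$ a \emph{Horn triple} if they list the eigenvalues of real symmetric matrices $S$, $S'$ and $S+S'$. Such triples are characterised by the trace identity and Horn's linear inequalities, a result of Klyachko, Knutson and Tao; see Fulton (2000). The next lemma connects the three matrix problem with this theory.

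\begin{Lem}\label{lem:horn}
Let $h$ be of real quadratic type. For every $K\in\mathcal{K}$ and every $a\in\mathbb{R}^p$ there are $\nu_1\geq\cdots\geq\nu_p$ such that $a$, $\nu$ and $(h(\lt_s))$ form a Horn triple and
\[
\min_j(h_{ji}-a_j)\leq\nu_i\leq\max_j(h_{ji}-a_j),\qquad i=1,\ldots,p.
\]
\end{Lem}

The vector $a$ is free, and its best choice is given by the dual of an assignment problem. Separate arguments for non-real zeros and for the converse lead to our main theorem; the proof is in the appendix.

\begin{Theo}\label{th:main}
The bounds
\begin{equation}\label{eq:main}
\min_\sigma\sum_{j=1}^ph\{\ell_j(\kappa_{\sigma(j)})\}\ \leq\ \sum_{s=1}^ph(\lt_s)\ \leq\ \max_\sigma\sum_{j=1}^ph\{\ell_j(\kappa_{\sigma(j)})\}
\end{equation}
hold for all specifications satisfying Assumption \ref{as}, all population sizes and all designs if and only if $h$ is of quadratic type. Both bounds are then attained in $\mathcal{K}$. For any other $h$, one of them fails in some univariate problem with two finite groups.
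\end{Theo}

Thus, with the baseline resolutions fixed, no pattern of correlation between the groups resolves more uncertainty than the best uncorrelated specification, or less than the worst. The bounds are computed by the method of Kuhn (1955), without listing the permutations. They depend on $K$ only through its eigenvalues, which are often available in closed form. For example, if the groups are cross-classified by $k$ factors and beliefs are invariant under permuting the levels of each, then there are at most $2^kv_0$ distinct $\kappa_i$. Each bound is then a transportation problem between these values and the $g_0$ groups.

\subsection{Resolution analysis: individual resolutions and partial sums}

We may also bound any part of the canonical structure. Let $\ell_{[k]}(\kappa)$ be the $k$th largest of $\ell_1(\kappa),\ldots,\ell_p(\kappa)$. The curves $\ell_j$ may cross, so the ranking of the cells depends upon $\kappa$.

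\begin{Theo}\label{th:part}
1. The range of $\lt_s$ over $\mathcal{K}$ is exactly
\[
\max_{i+k=s+p}\ell_{[k]}(\kappa_i)\ \leq\ \lt_s\ \leq\ \min_{i+k=s+1}\ell_{[k]}(\kappa_i),
\]
and both ends are attained by uncorrelated specifications.

2. If $h$ is of real quadratic type and $\mathcal{I}\subseteq\{1,\ldots,p\}$ then
\begin{equation}\label{eq:part}
\min_\pi\sum_{i\in\mathcal{I}}h\{\ell_{\pi(i)}(\kappa_i)\}\ \leq\ \sum_{i\in\mathcal{I}}h(\lt_i)\ \leq\ \max_\pi\sum_{i\in\mathcal{I}}h\{\ell_{\pi(i)}(\kappa_i)\},
\end{equation}
where $\pi$ runs over the one-to-one maps from $\mathcal{I}$ to the cells. The upper bound is attained in $\mathcal{K}$ when $\mathcal{I}=\{1,\ldots,k\}$, and the lower bound when $\mathcal{I}=\{k,\ldots,p\}$.
\end{Theo}

The first part is a direct consequence of Weyl's inequalities. The second is a non-linear form of the Lidskii--Wielandt inequalities. It reduces to their additive version when the $w_j$ are equal and $h(\lambda)=\lambda/(1-\lambda)$. It reduces to the multiplicative version of Gel'fand and Naimark when the $m_j$ are equal and $h$ is the logit.

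\subsection{Variance analysis and the choice of sample sizes}

Interest often lies in the group means themselves. We can describe the convex hull of their adjusted variances exactly, and can also compare two designs.

\begin{Theo}\label{th:var}
1. For every $K\in\mathcal{K}$ and every design there is a doubly stochastic matrix $(P_{ji})$ such that
\[
(\tilde{V}_N)_{jj}=\sum_{i=1}^pP_{ji}\,v_j(\kappa_i),\qquad j=1,\ldots,p.
\]
Thus, the vectors of adjusted cell variances arising from $\mathcal{K}$ have the same convex hull as those arising from the uncorrelated specifications.

2. For any two designs $N$ and $N'$ on the same populations, the greatest and least values over $\mathcal{K}$ of $\det\tilde{V}_N/\det\tilde{V}_{N'}$ are attained by uncorrelated specifications.
\end{Theo}

By the first part, the borrowing of information between cells affects their variances exactly as if the eigenvalues had been allocated at random to uncorrelated cells, and the resulting variances averaged. The allocation probabilities depend upon the design. For equal sample sizes this is the theorem of Schur on the diagonal of a symmetric matrix; see Horn (1954). The second part allows one design to be larger in some groups and smaller in others. It follows from an extension of Fiedler's inequality, for positive definite sums, to ratios of determinants; see (\ref{eq:det}).

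Now attach a non-negative definite loss matrix to the mean vector of each group. Since $L_g$ is determined only up to an orthogonal transformation, we may choose it so that the overall loss matrix for $\Mt$ is $\Omega=\diag(\omega_j)$, with $\omega_j\geq0$. The criteria of Kiefer (1974) of order $r\geq1$ are increasing functions of $\tr\{(\Omega^{1/2}\tilde{V}_N\Omega^{1/2})^r\}$. The case $r=1$ is the expected loss.

\begin{Theo}\label{th:design}
For every $r\geq1$ and every design,
\[
\max_{K\in\mathcal{K}}\tr\{(\Omega^{1/2}\tilde{V}_N\Omega^{1/2})^r\}=\max_\sigma\sum_{j=1}^p\{\omega_jv_j(\kappa_{\sigma(j)})\}^r.
\]
This is at most $\rho$ if and only if there are $a,b\in\mathbb{R}^p$ with
\begin{equation}\label{eq:convex}
\sum_ja_j+\sum_ib_i\leq\rho,\qquad \{\omega_jv_j(\kappa_i)\}^r\leq a_j+b_i\quad\text{for all }i,j.
\end{equation}
When the sample sizes are treated as real numbers, the constraints (\ref{eq:convex}) are jointly convex in $(n_1,\ldots,n_{g_0},a,b)$.
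\end{Theo}

Hence, with linear costs, the cheapest real allocation which guarantees a required precision throughout $\mathcal{K}$ is the solution of a convex programme. Rounding the sample sizes up preserves the guarantee; the theorem extends by continuity to $n_g=0$ and to a census of a finite group. As $v_j$ is increasing in $\kappa$, upper bounds for the baseline resolutions are enough to make the guarantee valid.

\subsection{Direction analysis}

If $K=O\diag(\kappa_i)O^{T}$ then the columns of $O$ are the baseline canonical directions. A direction with cell coordinates $x$ has baseline coordinates $y=O^{T}x$.

\begin{Theo}\label{th:dir}
Let $0<\lambda<1$ and let $x$ and $y$ be unit vectors. Some member of $\mathcal{K}$ has a canonical direction with resolution $\lambda$, cell coordinates $x$ and baseline coordinates $y$ if and only if
\[
\sum_iy_i^2\kappa_i=\sum_jx_j^2d_j(\lambda),\qquad \sum_iy_i^2\kappa_i^2=\sum_jx_j^2d_j(\lambda)^2.
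\]
\end{Theo}

Therefore a canonical direction is concentrated on those baseline directions whose eigenvalues lie near the $d_j(\lambda)$. The necessity of these conditions is the usual residual argument for eigenvectors (Davis and Kahan, 1970). Their sufficiency shows that, for a single direction, the baseline resolutions impose no further restriction.

\subsection{Unbalanced sampling in the examination data example}

Suppose that 20, 10 and 2 scripts are checked from the three markers. The values of $\ell_j(\kappa_i)$ are as follows.
\begin{center}
\begin{tabular}{lccc}
 & marker 1 & marker 2 & marker 3\\ \hline
$\kappa_1$ & 0.9485 & 0.8592 & 0.5238\\
$\kappa_2=\kappa_3$ & 0.6200 & 0.3069 & 0.0659
\end{tabular}
\end{center}
Giving $\kappa_1$ to each marker in turn yields totals of 1.321, 1.545 and 1.451. By Theorem \ref{th:main}, the resolved uncertainty ranges over $[1.321,1.545]$. The maximum gives the largest eigenvalue to the marker with the middle sample size, population size and sampling fraction, so it is not found by sorting on any of these. The original specification has resolved uncertainty 1.416. Its adjusted variances are the mixture, as in Theorem \ref{th:var}, of the three allocations with probabilities 0.517, 0.345 and 0.138.

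\section{Finite and infinite populations under a fixed design}\label{sec:fin}
\subsection{The role of the sampling fractions}

We now take as the baseline the actual design applied to infinite populations. Let $\lambda_1\geq\cdots\geq\lambda_p$ be its canonical resolutions and let $F=\diag(f_j)$, where $f_j=n_j/m_j$. Multiplying cell $j$ by $n_j^{1/2}$ replaces $K$, $N^{-1}$ and $M^{-1}$ by $K'=N^{1/2}KN^{1/2}$, $I$ and $F$. Our proofs allow real sample and population sizes, so Theorems \ref{th:main}, \ref{th:part} and \ref{th:dir} apply with
\[
\kappa_i=\frac{\lambda_i}{1-\lambda_i},\qquad \ell_j(\kappa_i)=\lambda_i+f_j(1-\lambda_i).
\]
Only two matrices now remain, and the multiplicative theorem of Klyachko (2000) gives the whole joint range. We use the rescaled coordinates in the following corollary.

\begin{Cor}\label{cor:fin}
Fix the design and the population sizes, and consider all specifications with the given $E_g$ and $\lambda_i$.

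1. The values $\lt_1\geq\cdots\geq\lt_p$ are attainable if and only if the vectors $(-\log(1-f_j))$, $(-\log(1-\lambda_i))$ and $(-\log(1-\lt_s))$ form a Horn triple.

2. Let $0<\lambda<1$, let $x$, $y$ be unit vectors and put $\theta_i=(\lambda-\lambda_i)/(1-\lambda_i)$. A finite canonical direction with resolution $\lambda$, cell coordinates $x$ and coordinates $y$ along the infinite canonical directions is attainable if and only if the $\theta_i$, weighted by $y_i^2$, have the same mean and variance as the $f_j$, weighted by $x_j^2$.
\end{Cor}

Here $\theta_i$ is the sampling fraction which would carry $\lambda_i$ to $\lambda$ in a single group. If every $f_j$ lies in $[f-\delta,f+\delta]$ then, by Theorem \ref{th:part} and the corollary,
\begin{equation}\label{eq:ign}
\left|\frac{\lt_s-\lambda_s}{1-\lambda_s}-f\right|\leq\delta,\qquad \sum_iy_i^2(\theta_i-f)^2\leq\delta^2 .
\end{equation}
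Neither bound involves the number of groups or variables. When $\delta=0$ we recover the equal fraction result of Shaw and Goldstein (2017).

In their separable model, the sum over $s$ of $\log\{(1-\lambda_s)/(1-\lt_s)\}$ equals $-\sum_g\log(1-f_g)$ in every group problem. On this scale the total effect of finiteness does not depend upon $\phi_t$. A small $\phi_t$ does weaken the restriction on the directions, since the $\lambda_i$, and hence the $\theta_i$, are then close together.

\subsection{Example illustration}

With ten scripts from each marker, $\lambda_1=0.8437$ and $\lambda_2=\lambda_3=0.2307$. Theorem \ref{th:part} gives the exact ranges $[0.8514,0.8743]$, $[0.3069,0.3815]$ and $[0.2686,0.3069]$ for the three finite resolutions. The values computed by Shaw and Goldstein (2017) are 0.8625, 0.3515 and 0.2856.

For the leading finite direction, $\theta_2=\theta_3\geq0.806$. Taking $f=0.1227$ and $\delta=0.0735$ in (\ref{eq:ign}) gives $y_1^2>0.988$. The close agreement which they observed between the leading finite and infinite directions therefore holds for every specification in the class.

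\section{Concluding remarks}

The balanced canonical resolutions do not determine an unbalanced adjustment, but they determine exact ranges for its principal summaries through the univariate formulae (\ref{eq:cell}). The bounds are sharp over $\mathcal{K}$. For a particular prior they can be improved only by using information about the baseline directions.

Two questions are left open. We have not found the joint range of all the canonical resolutions over $\mathcal{K}$ when both the sample sizes and the population sizes are arbitrary; Lemma \ref{lem:horn} and Theorem \ref{th:main} give necessary conditions. Nor have we characterised the criteria for which just one of the bounds in (\ref{eq:main}) always holds. Theorem \ref{th:design} shows that useful one-sided results are available.

\section*{Appendix}

Except where stated, the $n_j$ and $m_j$ are arbitrary real numbers with $0<n_j<m_j\leq\infty$. For symmetric $S$, let $n_+(S)$ be the number of its positive eigenvalues, and write $S\preceq S'$ if $S'-S$ is non-negative definite. We use the following known results. For (a), (b) and (e), see Bhatia (1997, Chapters III and V).

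\begin{enumerate}
\item[(a)] (Weyl) If $a,b,c$ is a Horn triple, each in decreasing order, then $c_s\leq a_i+b_k$ for $i+k=s+1$, and $c_s\geq a_i+b_k$ for $i+k=s+p$.
\item[(b)] (Lidskii--Wielandt) For such a triple, $\sum_{i\in\mathcal{I}}(c_i-b_i)$ lies between the sums of the $|\mathcal{I}|$ smallest and the $|\mathcal{I}|$ largest entries of $a$.
\item[(c)] (Klyachko, 2000; for real matrices, Alekseev et al, 2001) The vectors $a,b,c$ form a Horn triple if and only if there are real positive definite $S$, $S'$ such that $S$, $S'$ and $SS'$ have eigenvalues $(e^{a_i})$, $(e^{b_i})$ and $(e^{c_i})$.
\item[(d)] (Assignment duality; Kuhn, 1955) For real $c_{ji}$, $1\leq j\leq p$, $i\in\mathcal{I}$, there are $a_j\geq0$ and real $b_i$ with $c_{ji}\leq a_j+b_i$ and $\sum_ja_j+\sum_{i\in\mathcal{I}}b_i=\max_\pi\sum_{i\in\mathcal{I}}c_{\pi(i)i}$, where $\pi$ is one-to-one. For the minimum, reverse both inequalities.
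\item[(e)] For $r\geq1$, $\zeta(x)=x^{1/r}$ is operator concave. Thus, $\zeta(X')\preceq\zeta(X)+\mathcal{L}(X'-X)$ for positive definite $X$, $X'$, where $\mathcal{L}$ is the derivative of $\zeta$ at $X$. In an orthonormal eigenbasis of $X$, with eigenvalues $\xi_s$, the map $\mathcal{L}$ multiplies entry $(s,t)$ by the divided difference of $\zeta$ at $\xi_s$ and $\xi_t$. On the diagonal this is $\zeta'(\xi_s)$.
\end{enumerate}

It is convenient to work with the odds $z=\lambda/(1-\lambda)$. From (\ref{eq:TV}), the odds of the $\lt_s$ are the eigenvalues of the positive definite matrix
\[
Z=W^{-1/2}(K+M^{-1})W^{-1/2},
\]
and the odds of $\ell_j(\kappa)$ are $z_j(\kappa)=(\kappa+1/m_j)/w_j$. Put $H(z)=h\{z/(1+z)\}$ and
\[
Q(z)=\frac{1}{H'(z)}=\frac{(1+z)^2}{h'\{z/(1+z)\}}.
\]
Then $1/h'$ is a polynomial of degree at most two if and only if $Q$ is, and their non-real zeros correspond. Since $Q>0$ on $(0,\infty)$, a function of real quadratic type has $H$ equal, up to an increasing affine transformation, to one of
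\begin{equation}\label{eq:list}
z,\qquad -\frac{1}{z+c},\qquad \log(z+c),\qquad \log\frac{z+c}{z+c'}\qquad(0\leq c<c').
\end{equation}
The remaining functions of quadratic type have $H(z)=\arctan\{(z-c)/c'\}$, with $c$ real and $c'>0$, up to the same transformations. These transformations do not affect any of our statements.

\pf{Lemma \ref{lem:horn}} Write $H=\mu$ in the first two cases of (\ref{eq:list}) and $H=\log\mu$ in the last two. In each case $\mu$ is an increasing affine function either of $z$ or of $-1/(z+c'')$ for some $c''\geq0$.

If $S$ and $S'$ are positive definite then, by simultaneous diagonalisation, $S'^{-1}-S^{-1}$ has the same inertia as $S-S'$. Put $Z_i=\diag\{z_1(\kappa_i),\ldots,z_p(\kappa_i)\}$. As
\[
Z-Z_i=W^{-1/2}(K-\kappa_iI)W^{-1/2},
\]
the matrix $\mu(Z)-\mu(Z_i)$ has the same inertia as $K-\kappa_iI$. It is therefore non-positive on a subspace of dimension $p-i+1$ and non-negative on a subspace of dimension $i$. The same is true of every matrix congruent to it.

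Let $\Delta=\diag(a_j)$. If $H=\mu$, let $\nu_i$ be the $i$th largest eigenvalue of $\mu(Z)-\Delta$. By the minimax principle, $\nu_i$ lies between the least and greatest diagonal entries of $\mu(Z_i)-\Delta$, and these entries are the $h_{ji}-a_j$. The decomposition $\mu(Z)=\Delta+\{\mu(Z)-\Delta\}$ gives the Horn triple.

If $H=\log\mu$, let $e^{\nu_i}$ be the $i$th largest eigenvalue of $S'=e^{-\Delta/2}\mu(Z)e^{-\Delta/2}$. In the same way, it lies between the least and greatest diagonal entries of $e^{-\Delta}\mu(Z_i)$, which are the $\exp(h_{ji}-a_j)$. As $e^{\Delta}S'$ is similar to $\mu(Z)$, the result follows from (c). \hfill$\Box$

\pf{Theorem \ref{th:main}} The two outer expressions in (\ref{eq:main}) are values of the criterion at uncorrelated specifications, so attainment is immediate once the bounds are proved.

\emph{Real zeros.} We prove the more general inequality (\ref{eq:part}). Take $a$ and $b$ from (d) with $c_{ji}=h_{ji}$. Lemma \ref{lem:horn} gives $\nu_i\leq b_i$ for $i\in\mathcal{I}$. By (b), and because $a_j\geq0$,
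\[
\sum_{i\in\mathcal{I}}h(\lt_i)\leq\sum_{i\in\mathcal{I}}\nu_i+\sum_ja_j\leq\sum_{i\in\mathcal{I}}b_i+\sum_ja_j=\max_\pi\sum_{i\in\mathcal{I}}h_{\pi(i)i}.
\]
The lower bound follows with all inequalities reversed. Taking $\mathcal{I}=\{1,\ldots,p\}$ gives (\ref{eq:main}).

\emph{Non-real zeros.} We need two preliminary facts. Firstly, for any $d\in\mathbb{R}^p$,
\begin{equation}\label{eq:count}
\min_\sigma\#\{j:\kappa_{\sigma(j)}>d_j\}\leq n_+\{K-\diag(d_j)\}\leq\max_\sigma\#\{j:\kappa_{\sigma(j)}>d_j\}.
\end{equation}
To see this, let $s$ be the middle term and let $d_{(k)}$ be the $k$th smallest $d_j$. By (a), $\kappa_i>d_{(k)}$ for the $s$ pairs with $i+k=s+1$. Also by (a), $\kappa_i\leq d_{(k)}$ for the $p-s$ pairs with $i+k=s+1+p$. Extend each pairing to a permutation.

Secondly, for any real symmetric $Y$ and any $a\in\mathbb{R}^p$,
\begin{equation}\label{eq:cauchy}
\int_0^\pi n_+[Y-\diag\{\tan(\tau+a_j)\}]\,d\tau=\frac{p\pi}{2}+\tr(\arctan Y).
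\end{equation}
This is a version of the Cauchy averaging used by Lloyd (1969). For $\operatorname{Im}\tau>0$, the matrix $R(\tau)=\diag\{\tan(\tau+a_j)\}-Y$ has positive definite imaginary part, so its eigenvalues lie in the open upper half plane. With the principal logarithm, $G(\tau)=\tr\log R(\tau)$ is holomorphic, has period $\pi$ and satisfies $0<\operatorname{Im}G<p\pi$. By Cauchy's theorem, $\int_0^\pi G(\tau+\mathrm{i}\eta)\,d\tau$ does not depend upon $\eta>0$.

As $\eta\to\infty$, $R$ tends uniformly to $\mathrm{i}I-Y$, and $\operatorname{Im}G$ tends to the right side of (\ref{eq:cauchy}). As $\eta\to0$, $\operatorname{Im}G(\tau+\mathrm{i}\eta)$ tends to $\pi n_+\{-R(\tau)\}$ whenever $R(\tau)$ is finite and non-singular. This excludes only finitely many $\tau\in[0,\pi]$, since $\det R$ is meromorphic and not identically zero. Bounded convergence now gives (\ref{eq:cauchy}).

Let $H(z)=\arctan\{(z-c)/c'\}$ and $Y=(Z-cI)/c'$, so that $\sum_sh(\lt_s)=\tr(\arctan Y)$ and $|h_{ji}|<\pi/2$. Take $a$ and $b$ from (d) with $c_{ji}=h_{ji}$. Fix $\tau$ for which every $t_j=\tan(\tau+a_j)$ is finite, and put
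\[
k_j=\left\lceil\frac{\tau+a_j}{\pi}-\frac12\right\rceil,\qquad\text{so that}\qquad\arctan t_j=\tau+a_j-\pi k_j.
\]
The matrix $Y-\diag(t_j)$ is congruent to $K-\diag(d_j)$ with $d_j=w_j(c+c't_j)-1/m_j$. Further, $\kappa_i>d_j$ if and only if $h_{ji}>\arctan t_j$. The difference of these two angles lies in $(-\pi,\pi)$, so the indicator of this event is
\[
\left\lceil\frac{h_{ji}-\tau-a_j}{\pi}\right\rceil+k_j\ \leq\ \left\lceil\frac{b_i-\tau}{\pi}\right\rceil+k_j .
\]
Hence, from (\ref{eq:count}),
\[
n_+\{Y-\diag(t_j)\}\leq\sum_i\left\lceil\frac{b_i-\tau}{\pi}\right\rceil+\sum_jk_j.
\]
Over $0<\tau<\pi$, the $i$th term of the first sum integrates to $b_i$, and $k_j$ integrates to $a_j+\pi/2$. By (\ref{eq:cauchy}), $\tr(\arctan Y)\leq\sum_ib_i+\sum_ja_j$, which is the upper bound. The lower bound follows in the same way, using the minimum in both (d) and (\ref{eq:count}).

\emph{Necessity.} Suppose that (\ref{eq:main}) holds for all univariate problems with two finite groups and integer sizes. Dividing $K$ by a constant and multiplying $N$ and $M$ by it leaves every term of (\ref{eq:main}) unchanged. The bounds thus hold for rational sizes and, by continuity, for finite real sizes.

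Fix $u_1>u_2>0$. Let $q$ be the affine function which agrees with $Q$ at $u_1$ and $u_2$, and let $q'$ be its slope. Let $\varphi_t$ be the flow of $dz/dt=q(z)$, so that each $\varphi_t$ is an increasing affine map. Put $u=u_2/2$ and $\kappa_i=u_i-u$. For small $\epsilon>0$ the affine functions
\[
z_1(\kappa)=\varphi_\epsilon(\kappa+u),\qquad z_2(\kappa)=\varphi_{-\epsilon}(\kappa+u)
\]
have positive slopes and intercepts. They therefore arise from real sizes $0<n_j<m_j<\infty$.

Let $\chi_t$ be the monic quadratic with roots $\varphi_t(u_1)$ and $\varphi_{-t}(u_2)$. Under the two uncorrelated specifications, $Z$ has characteristic polynomials $\chi_\epsilon$ and $\chi_{-\epsilon}$. On $\mathcal{K}$, both $\tr Z$ and $\det Z$ are affine functions of $K_{11}\in[\kappa_2,\kappa_1]$, because $\tr K$ and $\det K$ are fixed. Thus, every polynomial on the segment joining $\chi_\epsilon$ and $\chi_{-\epsilon}$ is attained.

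All of the $\chi_t$ lie on one line. Indeed, if $q'\neq0$ and $q(z_0)=0$ then $\varphi_t(z)-z_0=e^{q't}(z-z_0)$, so that $\chi_t(z_0)$ is constant. If $q'=0$ then the sum of the roots is constant. Moreover, the derivative of $\chi_t(u_1)$ at $t=0$ is $-q(u_1)(u_1-u_2)\neq0$. Hence $\chi_0$ lies on the segment for all small $\epsilon$.

Put $J(t)=H\{\varphi_t(u_1)\}+H\{\varphi_{-t}(u_2)\}$. By (\ref{eq:main}), $J(0)$ lies between $J(\epsilon)$ and $J(-\epsilon)$ for all small $\epsilon$. Now $J'(0)=q(u_1)/Q(u_1)-q(u_2)/Q(u_2)=0$, and so we must have
\[
0=J''(0)=2q'-Q'(u_1)-Q'(u_2).
\]
That is, for all $u_1>u_2>0$,
\[
Q'(u_1)+Q'(u_2)=2\,\frac{Q(u_1)-Q(u_2)}{u_1-u_2}.
\]
For fixed $u_2$ this is a linear differential equation in $u_1$. Its solutions are $Q(u_2)+Q'(u_2)(u_1-u_2)$ plus a multiple of $(u_1-u_2)^2$. Letting $u_2\to0$ shows that $Q$ is a polynomial of degree at most two. \hfill$\Box$

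\pf{Theorem \ref{th:part}} For $0<\lambda<1$ we have
\begin{equation}\label{eq:pencil}
(K+M^{-1})-\lambda(K+N^{-1})=(1-\lambda)[K-\diag\{d_j(\lambda)\}].
\end{equation}
Thus, $\lt_s>\lambda$ if and only if the $s$th largest eigenvalue of $K-\diag\{d_j(\lambda)\}$ is positive. Let $d_{(k)}$ be the $k$th smallest $d_j(\lambda)$, and note that $\kappa_i>d_{(k)}$ if and only if $\ell_{[k]}(\kappa_i)>\lambda$.

If $\lt_s>\lambda$ then (a) gives $\kappa_i>d_{(k)}$ whenever $i+k=s+1$. Conversely, if these $s$ inequalities hold then the pairing extends to an uncorrelated specification with $\lt_s>\lambda$. As there are finitely many uncorrelated specifications, this proves the upper bound and its attainment. Similarly, $\lt_s\leq\lambda$ implies $\kappa_i\leq d_{(k)}$ whenever $i+k=s+p$. If these $p-s+1$ inequalities hold then an uncorrelated specification has $\lt_s\leq\lambda$. This proves part 1.

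Inequality (\ref{eq:part}) was proved above. If $\mathcal{I}=\{1,\ldots,k\}$, extend a maximising $\pi$ to an uncorrelated specification. The sum of $h$ over its $k$ largest resolutions is at least the upper bound, and hence equals it. The lower bound for $\mathcal{I}=\{k,\ldots,p\}$ is treated in the same way. \hfill$\Box$

\pf{Theorem \ref{th:var}} We first show that, for any $B=\diag(\beta_j)$ and $B'=\diag(\beta'_j)$ with non-negative entries,
\begin{equation}\label{eq:det}
\min_\sigma\prod_j\frac{\kappa_{\sigma(j)}+\beta_j}{\kappa_{\sigma(j)}+\beta'_j}\ \leq\ \frac{\det(K+B)}{\det(K+B')}\ \leq\ \max_\sigma\prod_j\frac{\kappa_{\sigma(j)}+\beta_j}{\kappa_{\sigma(j)}+\beta'_j}.
\end{equation}
If every $\beta_j<\beta'_j$, this is (\ref{eq:main}) with $h=\log$, $M^{-1}=B$ and $N^{-1}=B'$. By continuity it holds when $B\preceq B'$, and by taking reciprocals it holds when $B'\preceq B$.

In general, let $B^*$ be the entrywise maximum of $B$ and $B'$, and write
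\[
\frac{\det(K+B)}{\det(K+B')}=\frac{\det(K+B)}{\det(K+B^*)}\cdot\frac{\det(K+B^*)}{\det(K+B')}.
\]
Apply the upper bound to each factor. The product for the first factor involves only the cells with $\beta_j<\beta'_j$, and each of its terms increases with $\kappa$. It therefore has a maximising permutation which gives these cells an initial segment of the indices $1,\ldots,p$. The product for the second factor involves only the cells with $\beta_j>\beta'_j$, and its terms decrease with $\kappa$. It has a maximising permutation which gives these cells a final segment. The two sets of cells are disjoint, and hence so are the two segments. One permutation thus attains both maxima, which proves the upper bound in (\ref{eq:det}). Exchanging $B$ and $B'$ gives the lower bound.

Part 2 follows from (\ref{eq:det}), since $\det\tilde{V}_N=\det W\det(K+M^{-1})/\det(K+N^{-1})$.

For part 1, let $c\in\mathbb{R}^p$ and take $B'=N^{-1}$, $B=N^{-1}+\epsilon\diag(c_j)$. Taking logarithms in (\ref{eq:det}), dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives
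\[
\sum_jc_j\{(K+N^{-1})^{-1}\}_{jj}\leq\max_\sigma\sum_j\frac{c_j}{\kappa_{\sigma(j)}+1/n_j}.
\]
As $c$ is arbitrary, the diagonal of $(K+N^{-1})^{-1}$ lies in the convex hull of the vectors with entries $1/(\kappa_{\sigma(j)}+1/n_j)$. Let $P$ be the corresponding mixture of permutation matrices. The result follows from (\ref{eq:TV}) and the identity $v_j(\kappa)=w_j-w_j^2/(\kappa+1/n_j)$. \hfill$\Box$

\pf{Theorem \ref{th:design}} By continuity we may take every $\omega_j>0$. Put
\[
Y=\Omega^{1/2}\tilde{V}_N\Omega^{1/2},\qquad Y_i=\diag\{\omega_1v_1(\kappa_i),\ldots,\omega_pv_p(\kappa_i)\}.
\]
By (\ref{eq:TV}), $Y-Y_i$ is congruent to $(\kappa_iI+N^{-1})^{-1}-(K+N^{-1})^{-1}$. As in the proof of Lemma \ref{lem:horn}, it follows that $n_+(Y-Y_i)\leq i-1$.

Take $a$ and $b$ from (d) with $c_{ji}=\{\omega_jv_j(\kappa_i)\}^r$. Let $\Delta=\diag(a_j)$ and $X=Y^r$. Then $\Delta+b_iI$ is diagonal and positive definite, and (e) gives
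\[
Y_i\preceq\zeta(\Delta+b_iI)\preceq Y+\mathcal{L}(\Delta+b_iI-X).
\]
Let $\Lambda=\mathcal{L}(I)=\zeta'(X)$, which is positive definite. Rearranging,
\[
\mathcal{L}(X-\Delta)-b_i\Lambda\preceq Y-Y_i.
\]
The left side thus has at most $i-1$ positive eigenvalues. Hence the $i$th largest eigenvalue of $\Lambda^{-1/2}\mathcal{L}(X-\Delta)\Lambda^{-1/2}$ is at most $b_i$. By (e), this matrix has the same diagonal as $X-\Delta$ in an eigenbasis of $X$. Summing its eigenvalues gives
\[
\tr X\leq\sum_ja_j+\sum_ib_i=\max_\sigma\sum_jc_{j\sigma(j)}.
\]
An uncorrelated specification attains this value, and the equivalence with (\ref{eq:convex}) follows from (d).

Finally, by (\ref{eq:cell}), $v_j(\kappa_i)$ is a constant plus a positive multiple of $1/(1+n_j\kappa_i)$. It is therefore a convex decreasing function of $n_j$, and it is non-negative for $n_j\leq m_j$. Its $r$th power is also convex. \hfill$\Box$

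\pf{Theorem \ref{th:dir}} By (\ref{eq:pencil}), $\tilde{T}x=\lambda x$ if and only if $Kx=\diag\{d_j(\lambda)\}x$. We thus require an orthogonal $O$ which sends $y$ to $x$ and $\diag(\kappa_i)y$ to $\diag\{d_j(\lambda)\}x$. Such a matrix exists if and only if the two pairs of vectors have the same Gram matrix. As $x$ and $y$ have unit length, this is the stated condition. \hfill$\Box$

\pf{Corollary \ref{cor:fin}} In the rescaled coordinates, $I-\tilde{T}=(I+K')^{-1}(I-F)$. The first factor ranges over all real symmetric matrices with eigenvalues $1-\lambda_i$. Part 1 follows from (c), applied to the inverses, since a common orthogonal change of basis makes either matrix in (c) diagonal.

For part 2, we have $d_j(\lambda)=(\lambda-f_j)/(1-\lambda)$ and $\kappa_i=\lambda_i/(1-\lambda_i)$. The invertible affine map $u\mapsto1-(1-\lambda)(1+u)$ sends $d_j(\lambda)$ to $f_j$ and $\kappa_i$ to $\theta_i$. Now apply Theorem \ref{th:dir}. \hfill$\Box$

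\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alekseev, A., Meinrenken, E. and Woodward, C. (2001). Linearization of Poisson actions and singular values of matrix products. \emph{Ann. Inst. Fourier} \textbf{51}, 1691--1717.
\item Bhatia, R. (1997). \emph{Matrix Analysis}. New York: Springer.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} \textbf{7}, 1--46.
\item de Oliveira, G. N. (1982). Normal matrices (research problem). \emph{Linear Multilinear Algebra} \textbf{12}, 153--154.
\item Derezi\'nski, M., Liang, F. and Mahoney, M. W. (2019). Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.
\item Drury, S. W. (1992). On symmetric functions of the eigenvalues of the sum of two Hermitian matrices. \emph{Linear Algebra Appl.} \textbf{176}, 211--222.
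\item Ericson, W. A. (1965). Optimum stratified sampling using prior information. \emph{J. Amer. Statist. Assoc.} \textbf{60}, 750--771.
\item Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. \emph{Proc. Amer. Math. Soc.} \textbf{30}, 27--31.
\item Fulton, W. (2000). Eigenvalues, invariant factors, highest weights, and Schubert calculus. \emph{Bull. Amer. Math. Soc.} \textbf{37}, 209--249.
\item Goldstein, M. (1986). Exchangeable belief structures. \emph{J. Amer. Statist. Assoc.} \textbf{81}, 971--976.
\item Goldstein, M. and Wooff, D. A. (1997). Choosing sample sizes in balanced experimental designs: a Bayes linear approach. \emph{The Statistician} \textbf{46}, 167--183.
\item Goldstein, M. and Wooff, D. A. (1998). Adjusting exchangeable beliefs. \emph{Biometrika} \textbf{85}, 39--54.
\item Goldstein, M. and Wooff, D. A. (2007). \emph{Bayes Linear Statistics: Theory and Methods}. Chichester: Wiley.
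\item Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} \textbf{76}, 620--630.
\item Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.} \textbf{2}, 849--879.
\item Klyachko, A. A. (2000). Random walks on symmetric spaces and inequalities for matrix spectra. \emph{Linear Algebra Appl.} \textbf{319}, 37--59.
\item Kuhn, H. W. (1955). The Hungarian method for the assignment problem. \emph{Naval Res. Logist. Quart.} \textbf{2}, 83--97.
\item Li, C.-K. and Mathias, R. (1999). The Lidskii--Mirsky--Wielandt theorem: additive and multiplicative versions. \emph{Numer. Math.} \textbf{81}, 377--413.
\item Lloyd, P. (1969). Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. \emph{J. Phys. C} \textbf{2}, 1717--1725.
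\item Marcus, M. (1973). Derivations, Pl\"ucker relations and the numerical range. \emph{Indiana Univ. Math. J.} \textbf{22}, 1137--1149.
\item Shaw, S. C. and Goldstein, M. (2012). Finite population corrections for multivariate Bayes sampling. \emph{J. Statist. Plann. Inference} \textbf{142}, 2844--2861.
\item Shaw, S. C. and Goldstein, M. (2017). Bayesian analysis of finite population sampling in multivariate co-exchangeable structures with separable covariance matrices. arXiv:1711.10982.
\item Stewart, G. W. (1979). Perturbation bounds for the definite generalized eigenvalue problem. \emph{Linear Algebra Appl.} \textbf{23}, 69--85.
\end{list}
\end{document}
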